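# Computational limits of robust subgroup-effect estimation in change-plane regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $r$ grouping variables, the available deviation bound for the smoothed Huber estimator of the grouping difference parameter is of order $\sqrt{r/n}$, even when that parameter is a scalar. Studied here is whether the dependence on $r$ can be removed. The setting is the two-level change-plane model with subgroups of comparable size and errors that have conditional mean zero and a bounded moment of order $\kappa>1$. The grouping variables satisfy an inverse-polynomial margin condition, but their density at the plane need not be bounded below. Let $\nu=\min(1/2,1-1/\kappa)$. For a jump of constant order, an estimator with unlimited computation has error $O(n^{-\nu}+r\log n/n)$, and a polynomial-time estimator has error $O((r\log n/n)^{\nu})$. The main result assumes that continuous learning with errors is hard and that $n^a\le r\le n$ for some $a>0$. It states that no polynomial-time estimator improves on $(r/n)^\nu$ by a given power of $n$ once the margin exponent is a large enough constant. Root-$n$ inference is then computationally impossible, including in dimensions where it is statistically possible. For jumps between $\sqrt{r/n}$ and $r^{-1/2}$, the lower bound holds with independent standard normal errors.

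*Keywords:* Bahadur representation; Computational lower bound; Heavy-tailed data; Moment matching; Subgroup classifier.

## 1 Introduction

When a treatment acts differently in two parts of a population, the size of the difference decides whether individualized treatment is worthwhile. Change-plane models describe the two parts by a hyperplane in the covariates, and their estimation and testing have been studied widely (Seo and Linton 2007; Fan et al. 2017; Mukherjee et al. 2022; Liu et al. 2024). The hyperplane may involve many covariates while the difference is a single number. The focus herein is on how much the unknown hyperplane costs when estimating that number.

Liu et al. (2024) considered $n$ independent observations from

$$y=X^{\rm T}\alpha+Z^{\rm T}\beta\,\mathbf 1(U^{\rm T}\gamma\ge0)+\epsilon$$

with heavy-tailed errors, where $X\in\mathbb R^p$, $Z\in\mathbb R^q$ and $U\in\mathbb R^r$. In their terminology, $U$ is the *grouping variable*, $\beta$ is the *grouping difference parameter*, and $g(U)=\mathbf 1(U^{\rm T}\gamma\ge0)$ is the *subgroup classifier*. This paper treats the case $X=Z=1$, i.e.,

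$$y=\alpha+\beta g(U)+\epsilon,\qquad {\rm E}(\epsilon\mid U)=0. \tag{1}$$

A lower bound for (1) applies to every larger model that contains it.

### 1.1 Subgroup-effect estimation

For the smoothed Huber estimator of $(\alpha,\beta)$, Theorem 3 of Liu et al. (2024) states a deviation bound of order $\sqrt{(p+q+r)/n}$. They also state a faster rate for the plane and a Bahadur representation. Their assumptions include a lower bound on the conditional density of $U^{\rm T}\gamma$ at zero.

The term $r$ in this bound appears wasteful. For model (1) with symmetric errors and a regular design, Mukherjee et al. (2022) showed that the plane can be learned at the rate $(r/n)\log(n/r)$. Refitting then estimates $\beta$ at the root-$n$ rate when $r$ is below about $\sqrt n/\log n$. However, both estimators are global minimizers of nonconvex criteria, so neither result describes what can be achieved in polynomial time.

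### 1.2 Computational lower bounds

The closest lower bounds concern learning the classifier. For halfspaces with randomly flipped labels, Diakonikolas et al. (2023a,b) proved lower bounds for statistical query algorithms. In the present notation, these exclude misclassification rates below about $r^{1/4}n^{-1/2}$. Diakonikolas et al. (2022) and Tiegel (2023) derived hardness from lattice problems for Massart and adversarial label noise, respectively.

Hardness of classification does not imply hardness of estimating $\beta$. If a population consists of many strata, weak information about a scalar can be pooled over the strata even though the classifier cannot be learned in any one of them. A lower bound for $\beta$ must exclude every such pooling.

### 1.3 Main contributions

Suppose that the errors have a bounded conditional moment of order $\kappa>1$, and let $\nu=\min(1/2,1-1/\kappa)$. For subgroups of comparable size, an inverse-polynomial margin and a jump of constant order, the results are as follows.

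| Estimators of $\beta$ | Worst-case error |
|---|---|
| Unrestricted, upper bound (Theorem 2) | $n^{-\nu}+r\log n/n$ |
| Polynomial time, upper bound (Theorem 1) | $(r\log n/n)^{\nu}$ |
| Polynomial time, lower bound (Theorem 3) | $n^{-b}(r/n)^{\nu}$ |

The last row is the main contribution. It holds for every fixed $b>0$ when $n^a\le r\le n$, with a margin exponent depending on $a$ and $b$, and it assumes the hardness of continuous learning with errors (CLWE). For $\kappa\ge2$, the order $\sqrt{r/n}$ stated by Liu et al. (2024) is therefore the polynomial-time limit over these designs. Lower bounds for confidence intervals, Bahadur remainders and classifiers follow. To the author's knowledge, this is the first computational lower bound for a regression coefficient in a change-plane model.

The main new step is Lemma 1. Combined with CLWE, it shows that the acceptance probability of any polynomial-time test is nearly a polynomial of bounded degree in the configuration of small hidden subgroups. Moment matching can then be applied to two hypotheses even when they are statistically far apart.

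The hard designs have only polynomially small density at the plane, so the results do not contradict those of Liu et al. (2024). They show how far those results extend without a constant lower bound on that density.

### 1.4 Notation and organization of paper

Write $Pf=\int f\,dP$, $\bar\kappa=\min(\kappa,2)$ and $\nu=1-1/\bar\kappa$. For a classifier $g'$, let ${\rm err}(g')=P\{g'(U)\ne g(U)\}$. The letter $C$ denotes constants that do not depend on $n$, $r$ or the size of the jump.

Section 2 gives the upper bounds, Section 3 gives the lower bounds, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Robust subgroup-effect estimation

### 2.1 Robust estimation

Let $\psi_\tau(y)={\rm sgn}(y)\min(|y|,\tau)$ be the Huber score. The estimator has tuning parameters $\tau,\xi,\mu,\lambda$ and uses the order of magnitude $\beta_0$ of the jump. Put $x_i(w)=U_i^{\rm T}w/\|U_i\|$, with $0/0=0$, and $|x|_\mu=\max(|x|,\mu/4)$.

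**Step 1 (candidate classifiers).** For each $c\in\xi\mathbb Z\cap[-3,3]$ and $d\in\xi\mathbb Z\cap[0,1]$, pass once through the first half of the sample. Start from the uniform distribution $\Pi_1$ on the unit ball of $\mathbb R^r$. At observation $i$, let $\hat w_i$ and $S_i$ be Monte Carlo averages of $w$ and $|x_i(w)|_\mu$ under $\Pi_i$, and set

$$\ell_i(w)=\frac{d\,|x_i(w)|_\mu-\{\psi_\tau(y_i)-c\}x_i(w)}{S_i},\qquad \Pi_{i+1}(dw)\propto e^{-\lambda\ell_i(w)}\Pi_i(dw).$$

The candidate is $\mathbf 1(U^{\rm T}\hat w_I\ge0)$, where $I$ is a uniformly chosen index.

**Step 2 (largest contrast).** On the remaining observations, keep the candidates that assign between $1/8$ and $7/8$ of the subjects to group 1. For each, compute the average of $\psi_\tau(y_i)$ in group 1 minus that in group 0. Let $\hat g$ maximize this contrast, and let $\hat\beta$ be the maximum, clipped to $[\beta_0/2,2\beta_0]$. If no candidate is kept, return any candidate and $\hat\beta=\beta_0$.

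The numerator of $\ell_i$ is a version of the leaky rectifier loss of Diakonikolas et al. (2019), and rescaling it by a margin follows Chen et al. (2020). The truncation level is chosen as in Sun et al. (2020).

### 2.2 Nonasymptotic properties

Fix constants $\kappa>1$, $\sigma>0$ and $A\ge1$. Let $\beta_0\in(0,1]$, which may depend on $n$. Denote by $\mathcal M$ the set of laws in model (1) that satisfy the following assumptions.

- **(C1)** ${\rm E}(|\epsilon|^\kappa\mid U)\le\sigma^\kappa$.
- **(C2)** $|\alpha|\le1$, $\beta_0/2\le\beta\le2\beta_0$, and $1/4\le P\{g(U)=1\}\le3/4$.
- **(C3)** $P\{|U^{\rm T}\gamma|\le n^{-A}\|U\|\|\gamma\|\}\le n^{-2}$.

**Remark 1.** Assumption (C1) allows skewed and heteroscedastic errors. Assumption (C3) holds for some $A$ whenever $\|\gamma\|$, ${\rm E}\|U\|$ and the density of $U^{\rm T}\gamma$ are bounded by powers of $n$. It also allows discrete grouping variables.

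**Theorem 1.** *Let $n\ge3$ and $r\log n\le n$. Take $\tau=\{n/(r\log n)\}^{1/\bar\kappa}$, $\xi=(\sigma+3)^{\bar\kappa}\tau^{1-\bar\kappa}$, $\mu=n^{-A}$ and $\lambda=c_0/\tau$, where $c_0$ is a small absolute constant. Then the estimator uses polynomially many arithmetic operations, and*

$$\sup_{\mathcal M}{\rm E}\big\{|\hat\beta-\beta|+\beta\,{\rm err}(\hat g)\big\}\le C\Big(\frac{r\log n}{n}\Big)^{\nu}.$$

The next theorem is a benchmark. It follows from the familiar fast rate for classification under bounded noise (Massart and Nédélec 2006) and refitting as in Mukherjee et al. (2022).

**Theorem 2.** *For $n\ge3$, there is an estimator $\tilde\beta$, with no restriction on computation, such that*

$$\sup_{\mathcal M}{\rm E}|\tilde\beta-\beta|\le C\Big(n^{-\nu}+\beta_0^{1-1/\nu}\,\frac{r\log n}{n}\Big).$$

For $\kappa\ge2$ and $\beta_0=1$, this is the root-$n$ rate whenever $r\le\sqrt n/\log n$.

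### 2.3 Implementation

If $V$ is convex and $G$-Lipschitz on the unit ball, the density proportional to $e^{-V}$ can be sampled within total variation distance $\delta$ in time polynomial in $(r,G,1/\delta)$ (Lovász and Vempala 2007). Because $S_i\ge\mu/4$, each $\Pi_i$ has this form with $G\le Cn/\mu$. By Hoeffding's inequality, polynomially many draws ensure that

$$\|\hat w_i-\Pi_iw\|\le\mu/8,\qquad \big|S_i-\Pi_i|x_i|_\mu\big|\le\mu/8, \tag{2}$$

except with conditional probability $\mu/n$. This many draws are used, independently of observation $i$. The grid has at most $Cn$ points.

## 3 Computational lower bounds

### 3.1 Hardness assumption

A CLWE instance in dimension $D$ with noise level $\delta$ consists of pairs $(x,z)$, where $x\sim N(0,I_D)$. In the *null* case, the pairs are independent, and $z$ is uniform on $[0,1)$ and independent of $x$. In the *planted* case, one vector $w$ is drawn uniformly from the unit sphere. Given $w$, the pairs are independent with

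$$z=\sqrt D\,w^{\rm T}x+N(0,\delta^2)\pmod 1.$$

- **(H)** For every constant $c\ge1$ and all large $D$, with $\delta=D^{-c}$, the acceptance probabilities of any Boolean circuit of size at most $D^c$ in the two cases differ by at most $D^{-c}$.

**Remark 2.** Bruna et al. (2021) gave a polynomial-time quantum reduction to this problem from the worst-case lattice problems GapSVP and SIVP with approximation factor $\tilde O(D/\delta)$. Their frequency parameter equals $\sqrt{2\pi D}$ here, which meets their requirement that it be at least $2\sqrt D$. Thus (H) holds unless polynomial-size quantum circuits approximate these lattice problems within a polynomial factor.

In this section, a *polynomial-time* procedure is a sequence of randomized Boolean circuits of size polynomial in $n$. As is usual for CLWE, real numbers are read to polynomially many digits and rounding is suppressed. Auxiliary random variables independent of the instance may have any distribution, because they can be fixed by averaging.

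### 3.2 Lower bounds for the subgroup effect

**Theorem 3.** *Suppose that (H) holds. Fix $\kappa>1$, $\sigma\ge2+\sqrt\kappa$ and $a,b\in(0,1)$. There is $A=A(a,b)$ such that, if $n^a\le r\le n$ and $(r/n)^\nu\le\beta_0\le1$, every polynomial-time estimator satisfies*

$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal M}P\Big\{|\hat\beta-\beta|\ge n^{-b}\Big(\frac rn\Big)^{\nu}\Big\}\ge\frac12. \tag{3}$$

*The bound persists when the supremum is restricted to laws with $U=(U_1,U_2^{\rm T})^{\rm T}$ and $\gamma=(1,\eta^{\rm T})^{\rm T}$ that have the following properties.*

1. *$U_2$ is sub-Gaussian with an absolute constant, ${\rm E}U_2U_2^{\rm T}\succeq I/4$, and $\|\eta\|\le n^A$.*
2. *Given $U_2$, the density of $U^{\rm T}\gamma$ is positive and smooth, it and its derivative are bounded by one, and its value at zero is at least $n^{-A}$. Moreover, $P(U^{\rm T}\gamma<0\mid U_2)\le3/4$.*

Properties 1 and 2 correspond to the design conditions of Liu et al. (2024). Only $\|\eta\|$ and the reciprocal of the density at zero are allowed to grow with $n$.

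For $\kappa\ge2$, the errors in the construction are normal or slightly contaminated normal, with a law that may differ between the subgroups. The next theorem removes this dependence for weak jumps.

**Theorem 4.** *In Theorem 3, let $\kappa\ge2$ and $\sqrt{r/n}\le\beta_0\le r^{-1/2}$. Then (3) holds even if $\epsilon$ is known to be standard normal and independent of $U$.*

For example, let $r=\lceil n^a\rceil$ with $a<1/3$, and let $\beta_0=r^{-1/2}$. Theorem 2 gives the rate $n^{-1/2}$, whereas polynomial time costs a factor of almost $\sqrt r$. Some restriction on the jump is needed in Theorem 4. For a fixed jump and standard normal errors, the marginal law of $y$ is a separated normal mixture, from which $\beta$ can be estimated without using $U$.

**Corollary 1.** *Under the conditions of Theorem 3, with $A=A(a,b,\kappa)$ and $n$ large, the following statements hold.*

1. *A polynomial-time confidence interval for $\beta$ with coverage $0.95$ throughout $\mathcal M$ has length at least $n^{-b}(r/n)^\nu$ with probability at least $0.4$ under some $P\in\mathcal M$.*
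2. *Let $\kappa\ge2$. If a polynomial-time estimator satisfies $\hat\beta-\beta=n^{-1}\sum_i\varphi_P(y_i,U_i)+R_n$ with $P\varphi_P=0$ and $P\varphi_P^2\le C$, then $|R_n|\ge n^{-b}\sqrt{r/n}$ with probability at least $0.4$ under some $P\in\mathcal M$.*
3. *Every classifier that is trained and evaluated in polynomial time satisfies $\sup_{\mathcal M}{\rm E}\,{\rm err}(\hat g)\ge n^{-b}(r/n)^\nu/\beta_0$.*

### 3.3 Moment matching for polynomial-time tests

The proof divides one half of the population into nearly $r$ strata. Some strata contain a few thin slabs, orthogonal to a secret direction, whose subjects belong to the subgroup. Under the second of two hypotheses, part of the mass of these slabs is replaced by a rise in the baseline. The random slab masses are chosen so that this replacement preserves all moments up to a fixed order.

The slabs can be too informative for classical moment matching to apply. However, the law of one observation is a sum $S_w+E_w$, where $S_w$ can be generated from CLWE and $E_w$ is small. The correction $E_w$ depends on the secret, and it is not negligible after pooling the strata. The following lemma handles it.

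**Lemma 1.** *Let $w$ be random, let $S_w$ and $S_0$ be probability measures, and let $E_w\ll S_w$ be a signed measure of total mass zero. Suppose that $|E_w|\le\bar E$ for a fixed measure $\bar E$ of mass at most one, and that*

$$N\int(dE_w/dS_w)^2\,dS_w\le\theta\le1.$$

*Let $f$ be a $[0,1]$-valued function of $N$ observations, and let $k\ge1$. Suppose that every $f'$ obtained by fixing $l\le2k$ arguments of $f$ satisfies ${\rm E}_w|S_w^{N-l}f'-S_0^{N-l}f'|\le\varepsilon$. Then*

$$\Big|{\rm E}_w(S_w+E_w)^Nf-{\rm E}_w\sum_{|I|\le2k}(E_w^I\otimes S_0^{I^c})f\Big|\le\theta^{k+1/2}+(N+1)^{2k}\varepsilon,$$

*where $I\subseteq\{1,\dots,N\}$ and superscripts denote product measures.*

Several ingredients are borrowed. Producing hidden slabs from lattice problems and linearizing them by a polynomial embedding follows Bruna et al. (2021), Diakonikolas et al. (2022) and Tiegel (2023). Smearing the outer slabs by varying their spacing is an idea of Diakonikolas and Kane (2022). Moment matching for functionals goes back to Lepski et al. (1999) and Cai and Low (2011). The expansion in Lemma 1 is the samplewise low-degree expansion of Brennan et al. (2021), taken here around the planted law.

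## 4 Conclusion

Under (H), and for polynomially growing $r$, the polynomial-time rate for the subgroup effect over (C1)–(C3) is $(r/n)^\nu$, up to a power of $n$ that becomes arbitrarily small as the margin exponent grows. With finite error variance, this is the order stated for the smoothed Huber estimator. Over these designs, polynomial-time procedures can attain neither a polynomially faster classification rate nor a root-$n$ Bahadur representation.

The upper bounds are in expectation, treat $X=Z=1$, and take $\kappa,\sigma,A,\beta_0$ as known. It remains open to determine the polynomial-time rate as a function of the density at the plane, and the corresponding threshold for testing whether a small subgroup exists.

## Supplementary Material

### Appendix A. Proofs of Theorems 1 and 2

Assumption (C1) holds with $\bar\kappa$ in place of $\kappa$, so assume $\kappa\le2$. Put $\bar\sigma=(\sigma+3)^\kappa$. Because $|{\rm E}(y\mid U)|\le3$, we have ${\rm E}(|y|^\kappa\mid U)\le\bar\sigma$. Hence

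$$|{\rm E}\{\psi_\tau(y)-y\mid U\}|\le\bar\sigma\tau^{1-\kappa},\qquad {\rm E}\{\psi_\tau(y)^2\mid U\}\le\bar\sigma\tau^{2-\kappa}. \tag{A.1}$$

**Lemma A1.** *Apply Step 2 with $\tau\ge1$ to fixed classifiers $g_1,\dots,g_J$ and at least $\lfloor n/3\rfloor$ observations. Then*

$${\rm E}\{|\hat\beta-\beta|+\beta\,{\rm err}(\hat g)\}\le C\Big\{\beta\min_j{\rm err}(g_j)+\tau^{1-\kappa}+\frac{\tau\log(2J)}n\Big\}.$$

*Proof.* Let $\zeta$ be the largest deviation, over $j$, of the sample means of $g_j$, $\psi_\tau(y)g_j$ and $\psi_\tau(y)(1-g_j)$ from $Pg_j$, $P(yg_j)$ and $P\{y(1-g_j)\}$. By (A.1) and Bernstein's inequality, ${\rm E}\zeta\le C\{\tau^{1-\kappa}+\tau\log(2J)/n\}$.

The population contrast of $g_j$ is

$$\beta\{1-P(g=0\mid g_j=1)-P(g=1\mid g_j=0)\}.$$

If $Pg_j\in[1/16,15/16]$, it lies between $\beta\{1-16\,{\rm err}(g_j)\}$ and $\beta\{1-{\rm err}(g_j)\}$.

Let $e_*=\min_j{\rm err}(g_j)$. If $\zeta\le1/16$ and $e_*\le1/16$, the best candidate is kept. Every kept candidate then has $Pg_j\in[1/16,15/16]$, and its contrast is estimated within $C\zeta$. The loss is therefore at most $C(\beta e_*+\zeta)$. Otherwise the same bound holds because the loss never exceeds $4\beta_0$. ∎

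When analyzing the candidates, condition the law of $U$ on $|U^{\rm T}\gamma|>\mu\|U\|\|\gamma\|$, where $\mu=n^{-A}$. By (C3), this changes expected misclassification probabilities by at most $2/n$. Put $s_i=2g(U_i)-1$, and let $\mathcal G$ be the ball of radius $\mu/4$ about $\gamma/(2\|\gamma\|)$. Then

$$\Pi_1(\mathcal G)=(\mu/4)^r,\qquad s_ix_i(w)\ge\mu/4\quad(w\in\mathcal G). \tag{A.2}$$

**Proof of Theorem 1.** The operation count is given in Section 2.3. If $\beta\le12\xi$, the risk bound follows from clipping. Otherwise, choose a grid point with $|c-\alpha-\beta/2|\le\xi$ and $\beta/2-3\xi\le d\le\beta/2-2\xi$. Then $d\ge\beta/4$. With $\tilde y_i=\psi_\tau(y_i)-c$, (A.1) gives

$$d\le s_i{\rm E}(\tilde y_i\mid U_i)\le d+5\xi. \tag{A.3}$$

Let $\mathcal Z=\Pi_1\exp(-\lambda\sum_i\ell_i)$. By (A.2) and (A.3), ${\rm E}\ell_i(w)\le0$ for $w\in\mathcal G$. Jensen's inequality on $\mathcal G$ yields ${\rm E}\log\mathcal Z\ge-r\log(4/\mu)$.

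On the other hand, $\log\mathcal Z=\sum_i\log\Pi_ie^{-\lambda\ell_i}$. Put $\bar S_i=\Pi_i|x_i|_\mu\ge\mu/4$. On the event (2), $\bar S_i/2\le S_i\le3\bar S_i/2$, so $|\ell_i|\le2(1+|\tilde y_i|)|x_i|_\mu/\bar S_i$. Also $1+|\tilde y_i|\le5\tau$. A log-concave real variable $Y$ satisfies ${\rm E}\exp(c_1|Y|/{\rm E}|Y|)\le2$ for an absolute $c_1>0$ (Borell 1974). Applying this to $x_i(w)$ under $\Pi_i$ gives, for $c_0$ small,

$$\log\Pi_ie^{-\lambda\ell_i}\le-\lambda\Pi_i\ell_i+C\lambda^2(1+|\tilde y_i|)^2.$$

Given the past, $U_i$ and the Monte Carlo draws, (A.3) shows that the expectation of $\Pi_i\ell_i$ is at least

$$d(\bar S_i-s_i\Pi_ix_i)/S_i-10\xi.$$

The first term is nonnegative. If $\hat w_i$ misclassifies $U_i$, then $s_i\Pi_ix_i\le\mu/8\le\bar S_i/2$, and that term is at least $d/3$. Because $|\lambda\ell_i|\le C/\mu$ always, failure of (2) contributes at most $C/n$ per observation.

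Writing $\bar e$ for the expected error of the candidate, we obtain

$$-r\log(4/\mu)\le\lfloor n/2\rfloor\big(-\lambda d\bar e/3+10\lambda\xi+C\lambda^2\tau^{2-\kappa}+C/n\big).$$

Thus $\beta\bar e\le C(\tau^{1-\kappa}+\tau r\log n/n)\le C(r\log n/n)^\nu$. Lemma A1 with $J\le Cn$ completes the proof. ∎

**Proof of Theorem 2.** Split the sample into three parts, and put $\tau_1=n^{1/\kappa}$. On the first part, let $c$ be the mean of $\psi_{\tau_1}(y_i)$, clipped to $[-3,3]$. By (A.1), ${\rm E}|c-{\rm E}y|\le Cn^{-\nu}$. The event $|c-{\rm E}y|>\beta/8$ has probability at most $Cn^{-\nu}/\beta$, so it contributes at most $Cn^{-\nu}$ to the risk. Condition on a value of $c$ outside this event.

Define $\tau_0$ by $\bar\sigma\tau_0^{1-\kappa}=\beta_0/32$, and put $\tilde y_i=\psi_{\tau_0}(y_i)-c$. By (C2) and (A.1), $s_i{\rm E}(\tilde y_i\mid U_i)\ge\beta_0/32$ and ${\rm E}(\tilde y_i^2\mid U_i)\le C\tau_0\beta_0$. For $\lambda$ a small multiple of $1/\tau_0$,

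$${\rm E}(e^{-\lambda s_i\tilde y_i}\mid U_i)\le1-\beta_0^{1/\nu}/C.$$

On the second part, update $\Pi_i$ with the loss $-\tilde y_i\mathbf 1(U_i^{\rm T}w\ge0)$. The same distributions arise from the loss $s_i\tilde y_i\mathbf 1(w\text{ misclassifies }U_i)$, which vanishes on $\mathcal G$. For the latter loss, (A.2) and $\log x\le x-1$ give

$$-r\log(4/\mu)\le{\rm E}\log\mathcal Z\le-C^{-1}\beta_0^{1/\nu}\sum_i{\rm E}\,\Pi_i(w\text{ misclassifies }U_i).$$

A draw from $\Pi_I$, with $I$ uniform, therefore has expected error at most $C\beta_0^{-1/\nu}r\log n/n$. Apply Lemma A1 to this single classifier on the third part, with $\tau=\tau_1$. ∎

### Appendix B. Proofs of Lemma 1 and Theorem 3

**Proof of Lemma 1.** Expand $(S_w+E_w)^N=\sum_IE_w^I\otimes S_w^{I^c}$. The densities of these terms with respect to $S_w^N$ are orthogonal, because $E_w$ has mass zero. By the Cauchy–Schwarz inequality, the terms with $|I|>2k$ contribute at most

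$$\Big\{\sum_{l>2k}\binom Nl(\theta/N)^l\Big\}^{1/2}\le\theta^{k+1/2}.$$

For $|I|\le2k$, replacing $S_w^{I^c}$ by $S_0^{I^c}$ changes the expected term by at most

$$\int{\rm E}_w\big|(S_w^{I^c}-S_0^{I^c})f(z_I,\cdot)\big|\,\bar E^I(dz_I)\le\varepsilon.$$

There are at most $(N+1)^{2k}$ such sets. ∎

The rest of this appendix proves Theorem 3. Throughout, $n$ is large.

#### B.1 Parameters and response laws

Fix an integer $k>\max(1/a,3/b)$, and set

$$L=n^{1/k},\quad D=\lfloor L^{1/(2k)}\rfloor-1,\quad B=\lfloor(r-1)/L\rfloor,\quad m=2n/B,\quad N=n^4,$$

$$\varsigma=n^{-2},\qquad\rho=(r/n)^\nu,\qquad v=\rho/L^2,\qquad\bar\Lambda=2(k+1)v/\beta_0.$$

Then $D^4\le(D+1)^{2k}\le L$, $1\le B\le n$, $m\le4nL/r$ and $\bar\Lambda\le CL^{-2}$. Also, $n$ is at most a fixed power of $D$.

Let $\omega$ be the uniform law on the unit sphere of $\mathbb R^D$. For unit vectors $w$ and $u$, write $t=w^{\rm T}u$. Under $u\sim\omega$, the density of $t$ is at most $\sqrt D$.

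Let $Q_1=N(\beta_0,1)$. If $\kappa\ge2$, put

$$Q_0=N(0,1),\qquad\Delta=(Q_1-Q_0)/\beta_0.$$

If $\kappa<2$, let $T=(n/r)^{1/\kappa}$ and put

$$Q_0=(1-T^{-\kappa})N(0,1)+T^{-\kappa}\frac{\delta_T+\delta_{-T}}2,\qquad\Delta=\frac{\delta_T-\delta_{-T}}{2T}.$$

In both cases, $Q_0$ has mean zero, and $\Delta$ has mass zero and first moment one. The quantity $\chi^2=\int(d\Delta/dQ_0)^2dQ_0$ equals $(e^{\beta_0^2}-1)/\beta_0^2$ or $T^{\kappa-2}$, respectively. Hence

$$(n/r)\rho^2\chi^2\le2. \tag{B.1}$$

#### B.2 A weight that exposes one slab

From a CLWE pair $(x,z)$, form the independent variables $u=x/\|x\|$ and $\Gamma=\sqrt D\|x\|$. Let $p_D=P(D/2\le\Gamma\le2D)\ge1/2$. For $s\in[-2,2]$, define

$$W_s=\frac{\mathbf 1\{{\rm dist}(z-\Gamma s,\mathbb Z)\le\Gamma\varsigma\}\,\mathbf 1\{D/2\le\Gamma\le2D\}}{2\varsigma p_D}\le n^2.$$

In the null case, ${\rm E}(W_s\mid u)=\bar\Gamma$, where $\bar\Gamma={\rm E}(\Gamma\mid D/2\le\Gamma\le2D)\le2D$.

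Consider the planted case without noise, in which $z=\Gamma t\bmod1$. For $D/2\le\Gamma\le2D$, the first indicator equals one exactly when $|t-s-j/\Gamma|\le\varsigma$ for an integer $j$, which is then unique. Separating $j=0$ gives

$${\rm E}(W_s\mid u,w)=K_s(t)+J_s(t),\qquad K_s(t)=\frac{\mathbf 1(|t-s|\le\varsigma)}{2\varsigma},\qquad0\le J_s(t)\le D^2. \tag{B.2}$$

To verify the last bound, note that only $0<|j|\le8D$ contribute to $J_s$. Chi densities are bounded by an absolute constant, so $\Gamma$ has density at most $C/\sqrt D$. On $\{D/2\le\Gamma\le2D\}$, the variable $j/\Gamma$ therefore has density at most $CD^{3/2}/|j|$. Summing gives $J_s\le CD^{3/2}\log D\le D^2$.

A noise value $\epsilon'$ changes $W_s$ only if $\Gamma(t-s\pm\varsigma)$ is within $|\epsilon'|$ of an integer. Given $\Gamma\ge D/2$, this confines $t$ to a subset of $[-1,1]$ of length at most $C|\epsilon'|$. Thus, at noise level $\delta$ and for every $w$,

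$$P(\text{the noise changes }W_s)\le C\sqrt D\,\delta. \tag{B.3}$$

#### B.3 Two priors

The matrix $(x_i^l)_{1\le i,l\le2k}$ with $x_i=i/(2k)$ is invertible. Hence some signed measure on these points has first moment one and vanishing moments of orders $2,\dots,2k$. Rescaling its positive and negative parts gives measures $F_0,F_1$ of mass at most one, and $c_k\in(0,1]$, with

$$\int x\,d(F_0-F_1)=c_k,\qquad\int x^l\,d(F_0-F_1)=0\quad(2\le l\le2k).$$

Let $\mathcal U$ be the uniform law on $[-2,2]$. Under prior $\iota\in\{0,1\}$, take a Poisson process $\{(x_i,s_i)\}$ with intensity $L^{-1}F_\iota\otimes\mathcal U$, and set

$$M=v\sum_ix_i\delta_{s_i}+\iota\,\frac{c_kv}{L}\,\mathcal U.$$

For bounded functions $f_1,\dots,f_l$, the joint cumulant of $Mf_1,\dots,Mf_l$ is

$$v^lL^{-1}\Big(\int x^l\,dF_\iota\Big)\mathcal U(f_1\cdots f_l)+\mathbf 1(l=1)\,\iota c_kvL^{-1}\mathcal Uf_1.$$

For $l\le2k$, this does not depend on $\iota$. Therefore

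$${\rm E}_0(Mf_1\cdots Mf_l)={\rm E}_1(Mf_1\cdots Mf_l)\qquad(l\le2k). \tag{B.4}$$

Let $n_M$ be the number of Poisson points, and call $M$ *regular* if $n_M\le k$. Its *slabs* are the intervals $[s_i-\varsigma,s_i+\varsigma]$. Since $n_M$ is Poisson with mean at most $1/L$,

$${\rm E}_\iota\{(1+n_M)^{2k}\mathbf 1(n_M>k)\}\le CL^{-k-1}=o(1/n). \tag{B.5}$$

Put $\vartheta=\bar\Gamma\bar\Lambda=o(1)$. The regression parameters under hypothesis $\iota$ are

$$\alpha_\iota=\frac{\iota c_kv}{4L(1+\vartheta)},\qquad\beta_\iota=\beta_0-\alpha_\iota\in[\beta_0/2,\beta_0].$$

Because $3/k<b$,

$$2n^{-b}\rho\le\alpha_1\le\rho L^{-3}. \tag{B.6}$$

#### B.4 The law within a stratum

For every $M$, define

$$e_M(t)=\int\{J_s(t)-\bar\Gamma\}M(ds)+\beta_0\vartheta.$$

This function is affine in $M$, and its formula is the same under both hypotheses. By (B.2), $\|e_M\|_\infty\le2D^2(1+n_M)v$. By (B.1),

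$$\theta_M:=m\|e_M\|_\infty^2\chi^2\le32(1+n_M)^2L^{-2}. \tag{B.7}$$

For regular $M$, put $\Lambda=M/\beta_\iota$, whose mass $|\Lambda|$ is at most $\bar\Lambda$. Let

$$d(t)=\int J_s(t)\Lambda(ds)+\bar\Gamma(\bar\Lambda-|\Lambda|)\in[0,D^2\bar\Lambda].$$

Define measures for the pair $(u,y)$ by

$$\begin{aligned}
\mathsf S&=\omega(du)\Big[Q_0+\Big\{\int K_s(t)\Lambda(ds)+d(t)\Big\}Q_1\Big](dy),\\
\mathsf N&=\omega(du)\,[Q_0+\vartheta Q_1](dy),\\
\mathsf E&=-\omega(du)\,e_M(t)\,\Delta(dy),\qquad\qquad\mathsf V=\mathsf S+\mathsf E.
\end{aligned}$$

Since $\int K_s(t)\,\mathcal U(ds)=1/4$ for $|t|\le1$, the nonatomic part of $\Lambda$ contributes the constant $d_0=\alpha_\iota(1+\vartheta)/\beta_\iota\le\bar\Lambda$ to $\int K_s\,d\Lambda$. Thus

$$\mathsf V=\omega(du)\Big[\{1+d_0+d(t)\}G_t+\frac v{\beta_\iota}\sum_ix_iK_{s_i}(t)\,Q_1\Big](dy), \tag{B.8}$$

where

$$G_t=\frac{Q_0+\{d_0+d(t)\}Q_1-e_M(t)\Delta}{1+d_0+d(t)}.$$

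Call the two terms in (B.8) the *background* and the *slab part*. Their masses are $1+O(D^2\bar\Lambda)$ and $O(\sqrt D\bar\Lambda)$, and the first is at least one. So $\mathsf V$ has mass in $[1,1+o(1)]$.

From the definitions, $e_M=\beta_\iota d+\alpha_\iota\vartheta$. Hence

$$(d_0+d)\beta_0-e_M=\alpha_\iota(d_0+d)+\beta_\iota d_0-\alpha_\iota\vartheta=\alpha_\iota(1+d_0+d),$$

and $G_t$ has mass one and mean exactly $\alpha_\iota$. It is also a probability measure with the required moment:

- If $\kappa\ge2$, then $G_t$ is a linear combination of $Q_0$ and $Q_1$. Its mass and mean force
$$G_t=(1-\alpha_\iota/\beta_0)Q_0+(\alpha_\iota/\beta_0)Q_1. \tag{B.9}$$
The $L^\kappa$ norm of $y-\alpha_\iota$ is at most $\sqrt\kappa+1\le\sigma$.
- If $\kappa<2$, then $|e_M|\le\rho=T^{1-\kappa}$, so $Q_0-e_M\Delta$ is a probability measure. Its $\kappa$th absolute moment is at most 2. Since $G_t$ mixes it with $Q_1$, the $L^\kappa$ norm of $y-\alpha_\iota$ is at most $3\le\sigma$.

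Now give each stratum $j=1,\dots,B$ a hypothesis $\iota_j$, a unit vector $w_j$ and a regular $M_j$, with corresponding measure $\mathsf V_j$. A *draw* is a triple $(j,u,y)$ distributed on stratum $j$ according to $(m/N)\mathsf V_j$, or a blank symbol with the remaining probability.

In experiment $\iota$, all $\iota_j$ equal $\iota$. The $w_j$ are uniform, and the $M_j$ follow prior $\iota$ conditioned on being regular, all independently. Given these, $N$ independent draws are observed.

#### B.5 The two experiments are indistinguishable

**Lemma B1.** *Under (H), the acceptance probabilities of a polynomial-time test in experiments 0 and 1 differ by $o(1)$.*

*Proof.* Change the hypothesis one stratum at a time. As $B\le n$, it suffices to bound each change by $o(1/n)$, uniformly. Fix a stratum $j$, fix the parameters of all other strata, and drop the index $j$. Let $f$ be the acceptance probability given the draws.

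Let $S_w$ and $S_0$ be the laws of one draw when $\mathsf V$ is replaced by $\mathsf S$ and $\mathsf N$, respectively. Let $E_w=(m/N)\mathsf E$, placed on stratum $j$. The actual law of a draw is $S_w+E_w$. Note that $S_0$ depends on none of $w$, $M$ and $\iota$.

*Step 1: simulation from CLWE.* Fix $\iota$ and a regular $M$. From one CLWE pair, generate a draw as follows. Sample $s\sim\Lambda/|\Lambda|$, taking $s=0$ if $\Lambda=0$. Then choose among these exclusive outcomes:

- with probability $m/N$, output $(j,u,y)$ with $y\sim Q_0$;
- with probability $(m/N)\{|\Lambda|W_s+\bar\Gamma(\bar\Lambda-|\Lambda|)\}$, output $(j,u,y)$ with $y\sim Q_1$;
- output draws from the other strata according to their fixed laws;
- otherwise, output a blank.

The nonblank probabilities sum to $O(n^3/N)<1$. By Section B.2, a null pair produces $S_0$, and a noiseless planted pair produces $S_w$.

*Step 2: indistinguishability for most secrets.* Fix at most $2k$ arguments of $f$, and generate the others by Step 1. Let $\pi(w)$ be the acceptance probability on planted pairs with secret $w$ and noise level $D^{-c}$. Let $\pi_0$ be that on null pairs. For $c$ large enough, (H) gives $|{\rm E}_w\pi(w)-\pi_0|\le D^{-c}$.

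Now run the same circuit independently on two batches of pairs, and accept if both runs accept. The batches share the secret, so (H) also gives $|{\rm E}_w\pi(w)^2-\pi_0^2|\le D^{-c}$. Consequently,

$${\rm E}_w\{\pi(w)-\pi_0\}^2\le3D^{-c}.$$

By (B.3), the hypothesis on $f$ in Lemma 1 holds with $\varepsilon=\sqrt{3D^{-c}}+CND^{1/2-c}$. Choose the constant $c$ so large that $(N+1)^{2k}\varepsilon\le n^{-2}$.

*Step 3: polynomial approximation.* Since $\mathsf S\ge\omega\otimes Q_0$, (B.7) gives $N\int(dE_w/dS_w)^2dS_w\le\theta_M\le1/L$ for regular $M$. Also, $|E_w|\le(m/N)\|e_M\|_\infty\,\omega\otimes|\Delta|$, and this measure has mass at most one. For every $M$, regular or not, define

$$\Psi(M)={\rm E}_w\sum_{|I|\le2k}(E_w^I\otimes S_0^{I^c})f.$$

The function $\Psi$ does not depend on $\iota$. By Lemma 1, for regular $M$ and either $\iota$, the acceptance probability given $M$ differs from $\Psi(M)$ by at most $L^{-k-1/2}+n^{-2}=o(1/n)$.

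*Step 4: moment matching.* The function $\Psi$ is a finite sum of integrals of products $e_M(w^{\rm T}u_1)\cdots e_M(w^{\rm T}u_l)$, with $l\le2k$, against finite signed measures that do not depend on $M$. By (B.4) and Fubini's theorem, ${\rm E}_0\Psi={\rm E}_1\Psi$ under the unconditioned priors.

Since $\mathsf N\ge\omega\otimes Q_0$, the orthogonality used in Lemma 1, now under $S_0^N$, gives

$$|\Psi(M)|\le\Big(\sum_{l\le2k}\theta_M^l/l!\Big)^{1/2}\le C(1+n_M)^{2k}.$$

By (B.5), conditioning on regularity changes each ${\rm E}_\iota\Psi$ by $o(1/n)$. Together with Step 3, this proves the lemma. ∎

#### B.6 Conversion to the change-plane model

Fix the parameters of experiment $\iota$. The number of nonblank draws is binomial with mean at least $2n$, so it is at least $n$ with probability $1-o(1)$. On this event, the first $n$ nonblank draws are independent and identically distributed.

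Let $\phi(u)=\{(1,u)/\sqrt2\}^{\otimes2k}$, a unit vector of dimension at most $L$. For a draw $(j,u,y)$, let $V\in\mathbb R^{r-1}$ contain $\phi(u)$ in its $j$th block and zeros elsewhere. Put $H=n^{12k+1}$, and convert the draw to a subject as follows.

- With probability $1/2$, keep $y$ and set $U_2=V$, $U_1\sim N(0,1)$.
- With probability $1/4$, redraw $y\sim Q_1$ and set $U_2=V$, $U_1\sim N(Hn^2,1)$.
- With probability $1/4$, redraw $y\sim Q_1$, take $U_2$ uniform on $\{-1,1\}^{r-1}$, and set $U_1\sim N(Hn^2,1)$.

Finally, with probability $n^{-3}$, replace $U_1$ by an independent $N(0,H^2n^4)$ variable. Call subjects of the last two types *anchors*. The conversion takes polynomial time and uses none of $\iota$, $w_j$ and $M_j$.

The union of the slabs of $M_j$ consists of at most $k$ disjoint intervals. Let $p_j(t)=-\prod_l(t-t_l)$, where the $t_l$ are their endpoints. This polynomial is positive in the interiors of the intervals and negative outside them. Each factor $w_j^{\rm T}u-t_l$, and also the constant one, is the inner product of $(1,u)/\sqrt2$ with a vector of norm at most 4. Hence $p_j(w_j^{\rm T}u)=\eta_j^{\rm T}\phi(u)$ with $\|\eta_j\|\le4^{2k}$.

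Let $\eta=H(\eta_1,\dots,\eta_B,0)$ and $\gamma=(1,\eta^{\rm T})^{\rm T}$. Then $\|\eta\|\le Hn$ and $|U_2^{\rm T}\eta|\le Hn^{3/2}$. Consider four exceptional events for one subject:

1. $t$ is within $n^{-6}$ of an endpoint;
2. the standard normal part of $U_1$ exceeds $n/2$ in absolute value;
3. $U_1$ is replaced in the last step;
4. the draw comes from the background and $t$ lies in a slab.

Within a stratum, $t$ has density at most $Cn^2\sqrt D$. So events 1–3 have total probability at most $3n^{-3}$. Event 4 has probability at most $C\varsigma\sqrt D=o(1/n)$.

Outside events 1–3, $|Hp_j(t)|\ge n$. It follows that $|U^{\rm T}\gamma|\ge1$, $\|U\|\le2Hn^2$ and $\|\gamma\|\le2Hn$. This proves (C3) with $A=24k+6$. Outside all four events, anchors and slab subjects have $g(U)=1$, and the remaining background subjects have $g(U)=0$.

For the analysis only, repair each subject whose value of $g(U)$ disagrees with this description, by redrawing its response from $N(\alpha_\iota+\beta_\iota g(U),1)$. The repair changes the law of the sample by $o(1)$ in total variation. By Section B.4, the repaired law follows model (1) with parameters $(\alpha_\iota,\beta_\iota)$ and satisfies (C1). It satisfies (C2) because $P\{g(U)=1\}=1/2+o(1)$. Thus it belongs to $\mathcal M$.

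The vector $U_2$ is a mixture of unit vectors and, with weight $1/4$, a Rademacher vector. This gives property 1 of Theorem 3. Given $U_2$, the variable $U_1$ is a mixture of normals with variances at least one. The wide component makes the density of $U^{\rm T}\gamma$ at zero at least $n^{-3}/(5Hn^2)\ge n^{-A}$. The subject is an anchor with conditional probability at least $1/3$, so $P(U^{\rm T}\gamma<0\mid U_2)\le2/3+o(1)$. This gives property 2.

#### B.7 Completion of the proof

Given a polynomial-time estimator, convert the first $n$ nonblank draws and accept if $\hat\beta<\beta_0-\alpha_1/2$. By Lemma B1, the two error probabilities of this test sum to $1-o(1)$. Either error implies $|\hat\beta-\beta|\ge\alpha_1/2$, which is at least $n^{-b}\rho$ by (B.6). By Section B.6, the sample in each experiment is within $o(1)$ of a mixture of laws $P^n$, where $P\in\mathcal M$ has properties 1 and 2. This proves (3). ∎

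### Appendix C. Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** By (B.9), the repaired laws under hypothesis 0 already have independent standard normal errors. Under hypothesis 1, the only nonnormal response law is $G_t$. It is the law of $\alpha_1+Y+N(0,1)$, where $Y\in\{-\alpha_1,\beta_0-\alpha_1\}$ has mean zero and variance at most $\alpha_1\beta_0$. For an independent copy $Y'$, we have $|YY'|\le1$, so

$$\chi^2\{G_t\,\|\,N(\alpha_1,1)\}={\rm E}e^{YY'}-1\le({\rm E}Y^2)^2\le\alpha_1^2\beta_0^2.$$

By (B.6), $n\alpha_1^2\beta_0^2\le r\beta_0^2L^{-6}\to0$. Replacing $G_t$ by $N(\alpha_1,1)$ therefore changes the law of the sample by $o(1)$, and Section B.7 applies unchanged. ∎

**Proof of Corollary 1.** Put $b'=\min(b,a\nu)/2$, so that $n^{-\nu}+n^{-b}\rho=o(n^{-b'}\rho)$. Apply Theorem 3 with $(a/2,b')$, and let $A$ be twice the constant that it provides.

For statement 1, apply (3) to the midpoint of the interval and subtract the noncoverage probability. For statement 2, the linear term is $O_P(n^{-1/2})$ uniformly over $\mathcal M$, so (3) transfers to $R_n$.

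For statement 3, use $2n$ observations. Train the classifier on the first $n$, and apply Lemma A1 to the others with $J=1$ and $\tau=n^{1/\bar\kappa}$. This gives a polynomial-time estimator with

$${\rm E}|\hat\beta-\beta|\le C\{n^{-\nu}+\beta_0{\rm E}\,{\rm err}(\hat g)\}.$$

By Theorem 3 at sample size $2n$, the left-hand side is at least $n^{-b'}\rho/C$ for some law. That law belongs to $\mathcal M$ at sample size $n$ because $A$ was doubled. ∎
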